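\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\bQ}{{\mathbb{Q}}}
\newcommand*{\bR}{{\mathbb{R}}}
\newcommand*{\bZ}{{\mathbb{Z}}}
\newcommand*{\cA}{{\mathcal{A}}}
\newcommand*{\cM}{{\mathcal{M}}}
\newcommand*{\cO}{{\mathcal{O}}}
\newcommand*{\cR}{{\mathcal{R}}}
\newcommand*{\cT}{{\mathcal{T}}}
\newcommand*{\cZ}{{\mathcal{Z}}}
\newcommand*{\dist}{\delta}
\newcommand*{\seq}[1]{{\langle #1 \rangle}}

\title{On Recurrences for the Variational Distance \\ of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  For probability distributions $P$ and $Q$ with finite range, we
  determine when the variational distance $\dist(P^n,Q^n)$ satisfies a
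  linear recurrence in $n$ with polynomial coefficients. This happens
  exactly if the likelihood ratios on the common support are all at
  least one, all at most one, or all integer powers of a single
  number. Every other pair $(P,Q)$ is determined by its sequence of
  distances among pairs with finite range, up to the obvious
  equivalence. Moreover, no such recurrence links inequivalent pairs
  of this second kind, provided that the two distributions in each
  pair have the same support. The proofs reduce the probabilities
  modulo large primes.
\end{abstract}

\section{Preliminaries}

All probability distributions in this note have a finite range. Given
$P$ and $Q$ with range $\cZ$, we write $d(P,Q)=(d_n)_{n\geq0}$ for the
sequence of \emph{variational distances} between their $n$-fold
products,
\[
  d_n := \dist(P^n,Q^n)
  = \frac12\sum_{\mathbf z\in\cZ^n}|P^n(\mathbf z)-Q^n(\mathbf z)|
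  = 1-\sum_{\mathbf z\in\cZ^n}\min(P^n(\mathbf z),Q^n(\mathbf z)) \ .
\]

The \emph{likelihood ratios} of $(P,Q)$ are the numbers $P(z)/Q(z)$
with $P(z)Q(z)>0$. We call the pair \emph{irrational} if it has
likelihood ratios $r>1>r'$ such that $\log r/\log r'\notin\bQ$. Two
pairs are \emph{equivalent} if they become identical after deleting
elements with $P(z)=Q(z)=0$, merging elements with the same value of
$P(z)/Q(z)\in[0,\infty]$, relabeling, and possibly exchanging the two
distributions. Equivalent pairs have the same sequence of distances.

An \emph{operator} $L$ acts on real sequences $a=(a_n)_{n\geq0}$ by
\[
  (La)_n=\sum_{i=0}^{r}c_i(n)\,a_{n+i} \ ,
  \qquad c_0,\ldots,c_r\in\bR[X] \ .
\]
Its \emph{order} is the largest $i$ with $c_i\neq0$. A composition of
nonzero operators is nonzero. The sequence $a$ is \emph{P-recursive}
if $La=0$ for some $L\neq0$. Changing finitely many terms does not
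affect this property. The P-recursive sequences form a vector space
which is preserved by all operators and contains the coefficient
sequence of every algebraic power series~\cite{Stanley}.

\section{Main Results and Proofs}

\subsection{Recurrences for the Variational Distance}

Renner~\cite{Renner} proved that $d_n\leq\sqrt{n/(2p)}\,d_1$ if all
probabilities in which $P$ and $Q$ differ are at least $p>0$. His
argument evaluates a truncated binomial sum in closed form, and one
may ask whether $d_n$ itself has an exact description of a similar
kind. Sometimes it does. For $P=(1,0)$ and
$Q=(1-\varepsilon,\varepsilon)$ we have $d_n=1-(1-\varepsilon)^n$, and
for $P=(\frac23,\frac13)$ and $Q=(\frac13,\frac23)$ we have
\[
  \sum_{n\geq0}d_n y^n=\frac{y}{(1-y)\sqrt{9-8y^2}} \ .
\]
But if $P$ is replaced by $(\frac12,\frac12)$ in the second example,
then $d(P,Q)$ is not even P-recursive. The reason is that
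$\log\frac32/\log\frac34$ is irrational.

\begin{theorem} \label{thm:rec}
  For distributions $P$ and $Q$ with finite range, the following are
  equivalent.
  \begin{enumerate}
  \item[(i)] The sequence $d(P,Q)$ is P-recursive.
  \item[(ii)] The power series $\sum_n\dist(P^n,Q^n)\,y^n$ is algebraic.
  \item[(iii)] The pair $(P,Q)$ is not irrational. That is, its
    likelihood ratios are all at least one, all at most one, or all
    integer powers of a single number.
  \end{enumerate}
\end{theorem}

The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are standard
(compare~\cite{BanFla}), and our contribution is the converse. As an
illustration, take the basic step of~\cite{Renner}, where
probabilities $p,p'>0$ are changed to $p+\varepsilon$ and
$p'-\varepsilon$, with $0<\varepsilon<p'$. A recurrence exists if and
only if $\log(1+\varepsilon/p)/\log(1-\varepsilon/p')$ is rational.

For irrational pairs we prove more. The sequence identifies the pair
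even after an arbitrary P-recursive sequence has been added to it.

\begin{theorem} \label{thm:uniq}
  Let $(P,Q)$ and $(P',Q')$ be pairs with finite ranges, the first of
  them irrational. If $d(P,Q)-d(P',Q')$ is P-recursive, for instance
  if it vanishes for all large $n$, then the two pairs are equivalent.
\end{theorem}

The hypothesis $p>0$ of~\cite{Renner} says, for a finite range, that
$P$ and $Q$ have the same support. Under this hypothesis we can also
exclude recurrences that involve any number of pairs.

\begin{theorem} \label{thm:ind}
  Let $(P_1,Q_1),\ldots,(P_k,Q_k)$ be pairwise inequivalent irrational
  pairs with finite ranges, where $P_i$ and $Q_i$ have the same
  support for each $i$. If $L_1,\ldots,L_k$ are operators, not all
  zero, then $\sum_i L_i\,d(P_i,Q_i)$ is not P-recursive. In
  particular, it is not zero.
\end{theorem}

The condition on the supports cannot be dropped. For $s=0,1,2$, let
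$P_s(z)=e^{sz}/100$ on $\{-1,\sqrt2\}$, with the remaining mass on an
element used by $P_s$ only. By~\eqref{eq:d} below,
$d(P_1,P_0)+d(P_2,P_1)-d(P_2,P_0)$ has the form $1-c^n$, although the
three pairs are irrational and inequivalent.

It also matters that the recurrences are linear. Let $P\neq Q$ be
binary with full support. Then $d_n$ is the difference of two binomial
distribution functions at $k_n=\lfloor\alpha n\rfloor$, for some
$\alpha\in(0,1)$. There are finitely many patterns
$(k_{n+j}-k_n)_{1\leq j\leq5}$. For each of them and for large $n$,
the six numbers $d_n,\ldots,d_{n+5}$ are fixed rational functions of
five quantities, namely $n$, $k_n$, $d_n$, and the two binomial
probabilities at $k_n$. They therefore satisfy a polynomial relation,
and the product of these relations holds for all large $n$.

Earlier work on $\dist(P^n,Q^n)$ mostly concerns its size, which is
now known up to universal constant factors~\cite{AKVZ}. Exact formulas
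for binary ranges appear in~\cite{AdeJod}. We are not aware of a
previous study of recurrences. For lattice walks, P-recursiveness is
usually disproved by means of singularities or asymptotic
exponents~\cite{BouPet,BoRaSa}. Our method is closer to that of
Garrabrant and Pak~\cite{GarPak}, who use parity for this purpose, and
our starting point~\eqref{eq:frob} is the identity behind Lucas-type
congruences for constant terms (see, e.g.,~\cite{SamStr}). The nearest
relatives of Theorem~\ref{thm:uniq} that we know of concern random
walks $S_n$. Kwa\'snicki~\cite{Kwa} recovers any walk that can take
positive values from the full distributions of all $\max(S_n,0)$.
Larsen~\cite{Larsen} recovers most finitely supported mean-zero walks
on $\bZ$, up to symmetry, from their return probabilities.

\subsection{Reduction to Random Walks}

A \emph{weight} is a function $R:\bR\to[0,\infty)$ with finite
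support. We write $|R|$ for its total mass and $R_n$ for its $n$-fold
convolution, where $R_0$ is the unit mass at $0$. We put
$R_n(<t):=\sum_{x<t}R_n(x)$, and similarly for $\leq$ and $\geq$. The
sequence of interest is
\[
  \seq{R}_n:=R_n(<0) \ .
\]
For $\kappa\neq0$, the \emph{dilation} $R^{(\kappa)}$ is given by
$R^{(\kappa)}(\kappa x)=R(x)$. A weight is \emph{symmetric} if
$R^{(-1)}=R$. It is \emph{irrational} if its support contains points
$x>0>x'$ with $x/x'\notin\bQ$.

For a pair $(P,Q)$, let $\mu(x)$ be the $Q$-probability of the
elements with likelihood ratio $e^x$, and let $\nu(x):=e^x\mu(x)$ be
their $P$-probability. Then $1-d_n=\nu_n(<0)+\mu_n(\geq0)$, so that
\begin{equation} \label{eq:d}
  d_n=1-|\mu|^n+\seq{\mu}_n-\seq{\nu}_n \ .
\end{equation}
The pair is irrational exactly if $\mu$ and $\nu$ are. Exchanging $P$
and $Q$ turns $(\mu,\nu)$ into $(\nu^{(-1)},\mu^{(-1)})$. Hence a
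second pair, with weights $\mu'$ and $\nu'$, is equivalent to $(P,Q)$
if and only if $\mu'=\mu$ or $\mu'=\nu^{(-1)}$.

Let $[R]$ denote the class of $\seq{R}$ modulo P-recursive sequences.
The next lemma lists the obvious relations between these classes.

\begin{lemma} \label{lem:easy}
  If $R$ is not irrational, then $\sum_n\seq{R}_ny^n$ is algebraic, so
  $[R]=0$. For every weight, $[R^{(\kappa)}]=\mathrm{sgn}(\kappa)[R]$.
  In particular, $[R]=0$ if $R$ is symmetric.
\end{lemma}

\begin{proof}
  If the support lies in $[0,\infty)$ or in $(-\infty,0]$, then
  $\seq{R}_n$ equals $0$ or $|R|^n-R(0)^n$, respectively. Any other
  weight which is not irrational is supported on $\bZ$ after a
  positive dilation, and this does not change $\seq R$. With
  $h(\xi):=\sum_jR(j)\xi^j$ we then have, for small $y$,
  \[
    \sum_n\seq{R}_ny^n
    =\frac1{2\pi i}\oint_{|\xi|=1/2}
      \frac{\mathrm d\xi}{(1-\xi)(1-yh(\xi))} \ .
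  \]
  By the residue theorem, this is algebraic in $y$.

  For the second claim it remains to consider $\kappa=-1$, where
  $\seq{R}_n+\seq{R^{(-1)}}_n=|R|^n-R_n(0)$. The support of $R$
  generates a group isomorphic to some $\bZ^r$, so $R_n(0)$ is the
  constant term of the $n$th power of a Laurent polynomial in $r$
  variables. Such constant terms form a P-recursive sequence, by
  Lipshitz's theorem on diagonals~\cite{Lipshitz}.
\end{proof}

\subsection{Absence of Further Relations}

\begin{lemma} \label{lem:main}
  Let $\cR$ be a nonempty finite set of irrational weights, none of
  which is symmetric or a dilation of another. For $R\in\cR$, let
  $L_R$ be a nonzero operator. Then $\sum_{R\in\cR}L_R\seq{R}$ is not
  P-recursive.
\end{lemma}

The idea is as follows. Modulo a prime $\ell$, a walk of $\ell m+n$
steps behaves like $m$ steps magnified by the factor $\ell$, followed
by $n$ ordinary steps. The ordinary steps cannot reverse the sign of
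the magnified ones until $n$ reaches a threshold $\ell\theta$. At that
point new terms appear, and a recurrence can accommodate them only if
$\lceil\ell\theta\rceil$ is a root modulo $\ell$ of a fixed
polynomial. For irrational $\theta$, this fails for infinitely many
primes.

\begin{proof}
  Suppose that the sum is P-recursive. After composing all $L_R$ with
  an operator that annihilates it, we may assume
  \begin{equation} \label{eq:rel}
    \sum_{R\in\cR}L_R\seq{R}=0 \ .
  \end{equation}
  Call a weight \emph{normalized} if the least point of its support is
  $-1$. By positive dilations we may assume that all $R\in\cR$ are
  normalized. Let $R^*:=R^{(-1/b)}$, where $b$ is the largest point of
  the support of $R$. Then $R^*$ is normalized as well. The equality
  $R^*=R$ would force $b=1$ and make $R$ symmetric. The set
  $\cT:=\{R,R^*:R\in\cR\}$ therefore has $2|\cR|$ elements, and we can
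  define $L_{R^*}:=-L_R$.

  \medskip\noindent\emph{Step 1: The threshold.}
  For $m\geq1$, let $\theta_m$ be the least $x>0$ such that $T_m(x)>0$
  for some $T\in\cT$. If $x>0>x'$ and $x/x'$ is irrational, then the
  combinations of $x$ and $x'$ with nonnegative integer coefficients
  take arbitrarily small positive values. Hence $\inf_m\theta_m=0$.
  All $\theta_m$ lie in the group generated by the supports of the
  $T\in\cT$. This group is finitely generated, so its rational
  elements form a cyclic group. Thus every sufficiently small
  $\theta_m$ is irrational.

  Choose a set $\cM$ of $2|\cR|+1$ indices $m$ for which the
  $\theta_m$ are distinct and irrational. There are real numbers
  $\gamma_m$, not all zero, that solve the $2|\cR|$ equations
  \begin{equation} \label{eq:gamma}
    \sum_{m\in\cM}\gamma_mR_m(<0)=\sum_{m\in\cM}\gamma_mR_m(0)=0
    \qquad(R\in\cR) \ .
  \end{equation}
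  Remove from $\cM$ all $m$ with $\gamma_m=0$. Let $m_0\in\cM$
  minimize $\theta_m$, and put
  \[
    \theta:=\theta_{m_0} \ , \qquad
    \cT_0:=\{T\in\cT:T_{m_0}(\theta)>0\}\neq\emptyset \ .
  \]
  Since the $\theta_m$ are distinct, there is $\theta'>\theta$ such
  that, for all $m\in\cM$ and $T\in\cT$,
  \begin{equation} \label{eq:gap}
    T_m(x)=0\quad\text{if $0<x<\theta'$ and $(m,x)\neq(m_0,\theta)$.}
  \end{equation}

  \medskip\noindent\emph{Step 2: The polynomial.}
  For $T\in\cT$ and an integer $N\geq0$, define
  \begin{equation} \label{eq:u}
    w_T:=T(-1) \ , \qquad u^{T,N}_n:=T_n(\leq-N) \ .
  \end{equation}
  Let $V$ be the weight with $V(x)=T(x-1)/w_T$ for $x>0$ and $V(x)=0$
  otherwise. Counting the steps that differ from $-1$, we obtain
  \begin{equation} \label{eq:V}
    T_n(x-n)=w_T^n\sum_{r\geq0}\binom nr V_r(x) \ .
  \end{equation}
  Only finitely many $V_r$ have mass below a given bound. So, for
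  $j\in\bZ$, the sum $F_{T,j}(X):=\sum_r\binom Xr V_r(\leq j)$ is a
  polynomial, and $u^{T,N}_n=w_T^nF_{T,n-N}(n)$. If $c_{T,i}$ are the
  coefficients of $L_T$, then the polynomials
  \[
    G_{T,j}(X):=\sum_i c_{T,i}(X+j)\,w_T^{j+i}\,F_{T,j+i}(X+j+i)
    \qquad(j\in\bZ)
  \]
  satisfy
  \begin{equation} \label{eq:G}
    (L_Tu^{T,N})_n=w_T^N\,G_{T,n-N}(N)\qquad(n,N\geq0) \ .
  \end{equation}
  By~\eqref{eq:G} and Lemma~\ref{lem:tails}, the families
  $(G_{T,j})_{j\in\bZ}$, for $T\in\cT_0$, are linearly independent
  over $\bR(X)$. Hence there is a set $J$ of $|\cT_0|$ integers with
  \[
    \Delta:=\det(G_{T,j})_{T\in\cT_0,\,j\in J}\neq0 \ .
  \]
  Let $B$ be the sum of $\max J$ and the largest order of the $L_T$.
  Choose $\varepsilon\in(0,1)$ so small that, for every $T\in\cT$,
  none of the $V_r$ has mass in an interval $(j,j+\varepsilon)$ with
  integer $j\leq B$. By~\eqref{eq:V}, for every $N$,
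  \begin{equation} \label{eq:eps}
    \text{$T_n$ has no mass in $(-N,-N+\varepsilon)$ if $n\leq N+B$.}
  \end{equation}

  \medskip\noindent\emph{Step 3: The prime.}
  Let $\cA\subset\bR$ be a finitely generated ring that contains
  \begin{itemize}
  \item the values of all $T\in\cT$ and the numbers $\gamma_m$,
  \item the coefficients of all $c_{T,i}$ and of all $G_{T,j}$ with
    $j\in J$, and
  \item the inverses of $\gamma_{m_0}$, of the leading coefficient of
    $\Delta$, and of $w_T$ and $T_{m_0}(\theta)$ for $T\in\cT_0$.
  \end{itemize}
  Lemma~\ref{lem:prime} gives an arbitrarily large prime $\ell$ and a
  homomorphism $\varphi$ from $\cA$ to a field of characteristic
  $\ell$ such that $N:=\lceil\ell\theta\rceil$ satisfies
  \[
    0<N-\ell\theta<\varepsilon\qquad\text{and}\qquad
    \varphi(\Delta(N))\neq0 \ .
  \]
  We take $\ell$ so large that $N+B<\ell\theta'$ and $N+\min J\geq0$.
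  We write $\equiv$ for equality after applying $\varphi$. Note that
  $\varphi$ acts only on masses. The points that carry them remain
  real numbers.

  \medskip\noindent\emph{Step 4: The congruence.}
  Taking $\ell$th powers is additive in a commutative ring of
  characteristic $\ell$. In the convolution ring, this shows that
  $R_{\ell m}$ is congruent to the weight with mass $R_m(x)^\ell$ at
  $\ell x$. Consequently,
  \begin{equation} \label{eq:frob}
    \seq{R}_{\ell m+n}\equiv\sum_xR_m(x)^\ell\,R_n(<-\ell x) \ .
  \end{equation}
  For $x<0$, we write $R_n(<-\ell x)=|R|^n-R_n(\geq-\ell x)$ and
  express the last term through $R^*$. This gives
  \begin{multline*}
    \seq{R}_{\ell m+n}\equiv R_m(<0)^\ell\,|R|^n+R_m(0)^\ell\,\seq{R}_n \\
    +\sum_{x>0}\Bigl(R_m(x)^\ell\,R_n(<-\ell x)
      -R^*_m(x)^\ell\,R^*_n(\leq-\ell x)\Bigr) \ .
  \end{multline*}
  Now let $0\leq n\leq N+B$, multiply by $\gamma_m^\ell$, and sum over
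  $m\in\cM$. The first two terms disappear by~\eqref{eq:gamma}. The
  terms with $x\geq\theta'$ vanish, because $R_n$ and $R_n^*$ have no
  mass below $-n>-\ell\theta'$. By~\eqref{eq:gap}, only
  $(m,x)=(m_0,\theta)$ remains. Since $-\ell\theta$ lies in
  $(-N,-N+\varepsilon)$, we conclude from~\eqref{eq:eps} that
  \begin{equation} \label{eq:window}
    \sum_{m\in\cM}\gamma_m^\ell\,\seq{R}_{\ell m+n}
    \equiv\gamma_{m_0}^\ell\Bigl(R_{m_0}(\theta)^\ell\,u_n^{R,N}
      -R^*_{m_0}(\theta)^\ell\,u_n^{R^*,N}\Bigr) \ .
  \end{equation}

  Finally, for $j\in J$, evaluate~\eqref{eq:rel} at the index
  $\ell m+N+j$, multiply by $\gamma_m^\ell$, and sum over $m$. We have
  $c_{R,i}(\ell m+N+j)\equiv c_{R,i}(N+j)$, so~\eqref{eq:window}
  and~\eqref{eq:G} yield
  \[
    \sum_{T\in\cT_0}
    \gamma_{m_0}^\ell\,T_{m_0}(\theta)^\ell\,w_T^N\;G_{T,j}(N)\equiv0
    \qquad(j\in J) \ .
  \]
  The matrix of the $G_{T,j}(N)$ has determinant
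  $\Delta(N)\not\equiv0$. Hence
  $\gamma_{m_0}^\ell T_{m_0}(\theta)^\ell w_T^N\equiv0$ for all
  $T\in\cT_0$. This is a contradiction, since these numbers are units
  of $\cA$.
\end{proof}

Choose one representative from each dilation class of irrational
weights that are not symmetric. By Lemma~\ref{lem:main}, their classes
$[R]$ are linearly independent, even with operators as coefficients.
By Lemma~\ref{lem:easy}, the class of any weight is zero or, up to
sign, one of these. This has an immediate consequence for random
walks.

\begin{corollary}
  Let $S_n$ be a random walk whose step distribution $R$ is finitely
  supported and irrational. Then $\Pr[S_n<0]$ is P-recursive if and
  only if $R$ is symmetric. If $R$ is not symmetric, this sequence
  determines $R$ among finitely supported distributions, up to a
  positive scale factor.
\end{corollary}

\subsection{Proofs of the Theorems}

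Let $(P,Q)$ be irrational, and put $\beta(s):=[e^{sx}\mu]$ for
$s\in\bR$. By~\eqref{eq:d}, the class of $d(P,Q)$ is
$\beta(0)-\beta(1)$. The weights $e^{sx}\mu$ are distinct and have the
same support, so a dilation between two of them has the factor $\pm1$.
This leaves two cases.
\begin{enumerate}
\item[(a)] There are no $s,s'$ with $(e^{sx}\mu)^{(-1)}=e^{s'x}\mu$.
  Then all $\beta(s)$ are linearly independent. We put $s_0:=0$.
\item[(b)] Such $s,s'$ exist. With $s_0:=(s+s')/2$, the reflection of
  $e^{(s_0+t)x}\mu$ is $e^{(s_0-t)x}\mu$ for every $t$. Then
  $\beta(s_0-t)=-\beta(s_0+t)$, and the $\beta(s_0+t)$ with $t>0$ are
  linearly independent.
\end{enumerate}
In both cases there are linear functionals $\Lambda_1$ and $\Lambda_3$
on the span of the $\beta(s)$ with
\[
  \Lambda_1(\beta(s))=s-s_0 \ , \qquad \Lambda_3(\beta(s))=(s-s_0)^3 \ .
\]

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
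  By~\eqref{eq:d} and Lemma~\ref{lem:easy}, (iii) implies (ii), which
  implies (i). If (iii) fails, then $\Lambda_1(\beta(0)-\beta(1))=-1$.
  So the class of $d(P,Q)$ is nonzero, and (i) fails.
\end{proof}

Consider a second pair, with weights $\mu'$ and $\nu'$. If one of
$\mu',\nu'$ is a dilation of one of $\mu,\nu$, then the relation
$\nu'(x)=e^x\mu'(x)$ shows that
\begin{equation} \label{eq:tilt}
  \mu'=(e^{sx}\mu)^{(\kappa)}\qquad\text{and}\qquad
  \nu'=(e^{(s+\kappa)x}\mu)^{(\kappa)}
\end{equation}
for some $s\in\bR$ and $\kappa\neq0$.

\begin{proof}[Proof of Theorem~\ref{thm:uniq}]
  We have $[\mu']-[\nu']=[\mu]-[\nu]\neq0$. By linear independence,
  one of $\mu',\nu'$ is a dilation of one of $\mu,\nu$,
  so~\eqref{eq:tilt} holds. Exchanging $P'$ and $Q'$ if necessary, we
  may assume $\kappa>0$. Then
  \[
    \beta(s)-\beta(s+\kappa)=\beta(0)-\beta(1) \ .
  \]
  Applying $\Lambda_1$ gives $\kappa=1$. In case~(a), independence
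  gives $s=0$. In case~(b), applying $\Lambda_3$ gives
  $s(s-2s_0+1)=0$. Now $s=0$ means $\mu'=\mu$, and $s=2s_0-1$ means
  $\mu'=\nu^{(-1)}$. Either way, the pairs are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
  By the condition on the supports, the weights of all $k$ pairs have
  total mass one. Suppose that two of the pairs are related
  by~\eqref{eq:tilt}. The function $t\mapsto|e^{tx}\mu|$ is strictly
  convex, so it equals one only at $t=0$ and $t=1$. Hence
  $(s,\kappa)$ is $(0,1)$ or $(1,-1)$, and the two pairs are
  equivalent, contrary to the assumption.

  Different pairs thus involve disjoint sets of representatives. By
  Theorem~\ref{thm:rec}, the class of each $d(P_i,Q_i)$ is a nonzero
  integer combination of the classes of its own representatives. So
  some representative has a nonzero operator as its coefficient in
  $\sum_iL_i\,d(P_i,Q_i)$, and Lemma~\ref{lem:main} applies.
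\end{proof}

\appendix

\section{Appendix: Auxiliary Results}

\subsection{A Renewal Estimate}

We use Blackwell's renewal theorem on the
line~\cite{Blackwell},~\cite[Section~XI.9]{Feller}. Let $W$ be a
probability distribution with mean $-v<0$ that is not concentrated on
any set $\lambda\bZ$, and let $U:=\sum_{n\geq0}W_n$. The theorem states
that, for every $h>0$, the $U$-mass of $(-t-h,-t]$ tends to $h/v$ as
$t\to\infty$.

\begin{lemma} \label{lem:renewal}
  Let $T$ be a normalized irrational weight, and put
  $H_T(s):=\sum_xT(x)e^{-sx}$. For sufficiently small $y>0$, let
  $s=s(y)$ be the largest solution of $yH_T(s)=1$, and let
  $v:=H_T'(s)/H_T(s)$. Then $s,v>0$ and, for every integer $p\geq0$,
  \[
    \sum_{n\geq0}n^py^n\,T_n(\leq-N)
    =(1+o(1))\,\frac{N^pe^{-sN}}{s\,v^{p+1}}\qquad(N\to\infty) \ .
  \]
\end{lemma}

\begin{proof}
  Both $H_T$ and $H_T'$ tend to infinity with $s$, so $s,v>0$ for
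  small $y$. The tilted weight $W(x):=yT(x)e^{-sx}$ is a probability
  distribution with mean $-v$, and $y^nT_n(x)=e^{sx}W_n(x)$. For
  $p=0$, the sum is therefore
  \[
    e^{-sN}\sum_{x\leq-N}e^{s(x+N)}U(x) \ .
  \]
  Divide $(-\infty,-N]$ into intervals of length $h$, apply the
  renewal theorem, and then let $h\to0$. This shows that the last sum
  tends to $v^{-1}\int_0^\infty e^{-st}\,\mathrm dt=1/(sv)$.

  For general $p$, let $K$ be a random integer with $\Pr[K=n]$
  proportional to $y^nT_n(\leq-N)$. For fixed small $\eta$ of either
  sign, the case $p=0$ gives
  \[
    \mathrm E\,e^{\eta K}
    =\exp\bigl(N(s(y)-s(ye^\eta))+O(1)\bigr) \ ,
  \]
  where $s(y)-s(ye^\eta)=\eta/v+O(\eta^2)$. By Markov's inequality,
  for every $t_0>0$ there are $c,C>0$ such that
  $\Pr[|K/N-1/v|>t]\leq Ce^{-cNt}$ for all $t\geq t_0$ and all large
  $N$. Hence $\mathrm E(K/N)^p\to v^{-p}$, as required.
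\end{proof}

\subsection{Linear Independence of the Tails}

\begin{lemma} \label{lem:tails}
  Let $\cT_0$ be a finite set of normalized irrational weights. For
  $T\in\cT_0$, let $L_T$ be a nonzero operator and $A_T\in\bR[X]$. If,
  in the notation~\eqref{eq:u},
  \begin{equation} \label{eq:tails}
    \sum_{T\in\cT_0}A_T(N)\,w_T^{-N}\,(L_Tu^{T,N})_n=0
    \qquad\text{for all integers $n,N\geq0$,}
  \end{equation}
  then all $A_T$ are zero.
\end{lemma}

\begin{proof}
  Suppose not, and discard the $T$ with $A_T=0$. Let $\alpha_T$ be the
  leading coefficient of $A_T$. Let $p_T$ be the largest degree of the
  coefficients $c_{T,i}$ of $L_T$, and let $\chi_T(Y)\neq0$ be the
  coefficient of $X^{p_T}$ in $\sum_ic_{T,i}(X)Y^i$. Put
  \[
    D_T:=p_T+\deg A_T \ , \qquad M_T(\sigma):=H_T(\sigma-\log w_T) \ .
  \]
  For small $y>0$, let $\sigma_T$ be the largest solution of
  $yM_T(\sigma)=1$, and let $v_T:=M_T'(\sigma_T)/M_T(\sigma_T)$.
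  Multiply~\eqref{eq:tails} by $y^n$ and sum over $n$. Since
  $u^{T,N}_n=0$ for $n<N$, shifting the index causes no boundary terms
  for large $N$. By Lemma~\ref{lem:renewal}, the contribution of $T$
  as $N\to\infty$ is
  \[
    \left(\frac{\alpha_T\,\chi_T(1/y)}
      {(\sigma_T-\log w_T)\,v_T^{p_T+1}}+o(1)\right)
    N^{D_T}e^{-\sigma_TN} \ .
  \]

  Each $M_T$ is an \emph{exponential sum}, that is, a finite linear
  combination of functions $e^{\lambda\sigma}$ with $\lambda\in\bR$.
  Two different exponential sums are strictly ordered for large
  $\sigma$. Let $M$ be the largest of the $M_T$ in this order. For
  small $y$, the $T$ with $M_T=M$ share a value $\sigma_T=\sigma$, and
  all other $T$ have $\sigma_T>\sigma$. Among the $T$ with $M_T=M$,
  let $\cT_1$ consist of those with the largest $D_T$, say $D$.
  Dividing by $N^De^{-\sigma N}$ and letting $N\to\infty$, we find
  \[
    \sum_{T\in\cT_1}
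    \frac{\alpha_T\,\chi_T(M(\sigma))\,
      \bigl(M(\sigma)/M'(\sigma)\bigr)^{p_T+1}}{\sigma-\log w_T}=0 \ .
  \]
  As $y$ varies, we obtain this identity for all large $\sigma$.

  After multiplication by a power of $M'(\sigma)$, the numerators
  become nonzero exponential sums $\sum_\lambda
  a_{T,\lambda}e^{\lambda\sigma}$. Distinct exponentials are linearly
  independent over the rational functions of $\sigma$. Hence, for
  every $\lambda$,
  \[
    \sum_{T\in\cT_1}\frac{a_{T,\lambda}}{\sigma-\log w_T}=0 \ .
  \]
  The poles $\log w_T$ are distinct, because $M$ and $w_T$ determine
  $H_T$ and thus $T$. So all $a_{T,\lambda}$ vanish, which is a
  contradiction.
\end{proof}

\subsection{Existence of Suitable Primes}

We use Vinogradov's theorem~\cite{Vinogradov}: for irrational
$\theta$, the numbers $\ell\theta$ are equidistributed modulo one as
$\ell$ runs through the primes.

\begin{lemma} \label{lem:prime}
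  Let $\cA\subset\bR$ be a finitely generated ring, and let
  $\Delta\in\cA[X]$ have a unit as its leading coefficient. Let
  $\theta>0$ be irrational and $0<\varepsilon<1$. For infinitely many
  primes $\ell$, the integer $N=\lceil\ell\theta\rceil$ satisfies
  $0<N-\ell\theta<\varepsilon$, and there is a unital homomorphism
  $\varphi$ from $\cA$ to a field of characteristic $\ell$ with
  $\varphi(\Delta(N))\neq0$.
\end{lemma}

\begin{proof}
  By the Nullstellensatz, the quotient of $\cA\otimes\bQ$ by a maximal
  ideal is a number field. Let $\cO$ be its ring of integers. The
  image of $\cA$ lies in $\cO[1/D]$ for some integer $D\geq1$. The
  image $\bar\Delta$ of $\Delta$ is nonzero, so there is a polynomial
  $f\in\bZ[X]$ of some degree $g\geq1$ with $f/\bar\Delta\in\cO[X]$.
  For $\ell\nmid D$, we obtain $\varphi$ by reducing modulo a prime
  ideal of $\cO$ above $\ell$. Then $\varphi(\Delta(N))\neq0$ whenever
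  $\ell\nmid f(N)$.

  Choose coprime integers $a$ and $q$, with $q$ arbitrarily large,
  such that $|q\theta-a|<1/q$. We count the primes $\ell\in(q,q^2]$
  with $\ell\mid f(N)$. For each of them, the integer
  \[
    k:=qN-a\ell=q(N-\ell\theta)+\ell(q\theta-a)
  \]
  satisfies $|k|<2q$ and $k\equiv qN\pmod\ell$. So $\ell$ divides the
  integer $q^gf(k/q)$, whose absolute value is less than $q^{g+1}$ for
  large $q$. If this integer is nonzero, it has at most $g$ prime
  factors exceeding $q$. This accounts for at most $4gq$ primes. It is
  zero for at most $g$ values of $k$, and for each of these the
  congruence $a\ell\equiv-k\pmod q$ leaves at most $q$ values of
  $\ell$. In total, at most $5gq$ primes in $(q,q^2]$ satisfy
  $\ell\mid f(N)$.

  By Vinogradov's theorem and the prime number theorem,
  $(\varepsilon+o(1))\,q^2/(2\log q)$ primes in the same interval
  satisfy $0<N-\ell\theta<\varepsilon$. For large $q$, this exceeds
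  $5gq$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AdeJod}
J.~A. Adell and P.~Jodr\'a.
Exact Kolmogorov and total variation distances between some familiar
discrete distributions.
\emph{J. Inequal. Appl.}, Art.~ID 64307, 2006.

\bibitem{AKVZ}
A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou.
Total variation distance between product distributions: an analytic
proxy. arXiv:2609.21049, 2026.

\bibitem{BanFla}
C.~Banderier and P.~Flajolet.
Basic analytic combinatorics of directed lattice paths.
\emph{Theoret. Comput. Sci.}, 281:37--80, 2002.

\bibitem{Blackwell}
D.~Blackwell.
Extension of a renewal theorem.
\emph{Pacific J. Math.}, 3:315--320, 1953.

\bibitem{BoRaSa}
A.~Bostan, K.~Raschel, and B.~Salvy.
Non-D-finite excursions in the quarter plane.
\emph{J. Combin. Theory Ser.~A}, 121:45--63, 2014.

\bibitem{BouPet}
M.~Bousquet-M\'elou and M.~Petkov\v{s}ek.
Walks confined in a quadrant are not always D-finite.
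\emph{Theoret. Comput. Sci.}, 307:257--276, 2003.

\bibitem{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd edition. Wiley, 1971.

\bibitem{GarPak}
S.~Garrabrant and I.~Pak.
Words in linear groups, random walks, automata and P-recursiveness.
\emph{J. Comb. Algebra}, 1:127--144, 2017.

\bibitem{Kwa}
M.~Kwa\'snicki.
Random walks are determined by their trace on the positive half-line.
\emph{Ann. H. Lebesgue}, 3:1389--1397, 2020.

\bibitem{Larsen}
M.~Larsen.
Can one hear the shape of a random walk? arXiv:2412.19762.

\bibitem{Lipshitz}
L.~Lipshitz.
The diagonal of a D-finite power series is D-finite.
\emph{J. Algebra}, 113:373--378, 1988.

\bibitem{Renner}
R.~Renner.
On the variational distance of independently repeated experiments.
arXiv preprint, September 2005.

\bibitem{SamStr}
K.~Samol and D.~van Straten.
Dwork congruences and reflexive polytopes.
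\emph{Ann. Math. Qu\'ebec}, 39:185--203, 2015.

\bibitem{Stanley}
R.~P. Stanley.
Differentiably finite power series.
\emph{European J. Combin.}, 1:175--188, 1980.

\bibitem{Vinogradov}
I.~M. Vinogradov.
\emph{The Method of Trigonometrical Sums in the Theory of Numbers}.
Interscience, 1954.

\end{thebibliography}

\end{document}
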